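# On Subgraph-Closed Classes, Only Symmetric Trees Separate PDDL Axioms from Stratified Datalog

Claude

*Autonomous unpublished manuscript*

## Abstract

PDDL axioms have the expressive power of least fixed point logic, while planners such as Fast Downward work with the weaker stratified Datalog. We determine when the two formalisms coincide on the states whose Gaifman graphs lie in a given subgraph-closed class. Call a subdivision of the complete $\Delta$-ary tree of height $h$ *symmetric* if edges at the same height become paths of the same length. If the class omits these trees for some $h$ and $\Delta$, then every axiom query can be expressed on it in stratified Datalog with $O(h)$ strata, without an order on the objects. Otherwise, one fixed axiom has no translation and the hierarchy of strata is infinite. The positive case includes classes that contain a subdivision of every graph. Its proof rests on an identity for finite groups.

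## 1 Introduction

A state of a classical planning task is a finite relational structure. Actions change its basic predicates, and axioms define derived predicates from them by recursion (Thiébaux, Hoffmann, and Nebel 2005). Consider as an example a game with moves $E$, where the opponent moves at the positions marked by $A$. The axiom

$$
\mathit{win}(x)\leftarrow \big(A(x)\land\forall y\,(E(x,y)\to \mathit{win}(y))\big)\lor\big(\lnot A(x)\land\exists y\,(E(x,y)\land \mathit{win}(y))\big) \tag{1}
$$

derives the winning positions. Its recursion passes through a universal quantifier, which stratified Datalog does not permit.

Grundke and Röger (2026) showed that PDDL axioms are equivalent to least fixed point logic (LFP). Since LFP is strictly more expressive than stratified Datalog (Dahlhaus 1987; Kolaitis 1991), they concluded that the Datalog normal form of Fast Downward (Helmert 2009) cannot always be reached.

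This conclusion concerns translations that must be correct on all structures. The states of a planning domain usually have a restricted shape, such as towers, grids or nested containers. We therefore ask for which shapes the normal form loses expressive power. We describe the shape of a state by its Gaifman graph, and we answer the question for every class of graphs that is closed under deleting vertices and edges.

The literature offers two points of comparison. On ordered structures, universal quantifiers can be replaced by iteration, so the formalisms coincide (Papadimitriou 1985; Blass and Gurevich 1987). For first-order logic, Gajarský et al. (2024) showed that quantifier alternation collapses on a subgraph-closed class exactly if the class has bounded tree rank. Their criterion concerns trees whose edges are paths of bounded length. Recursion can follow and compare paths of any length, and this leads to a different criterion.

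Our contributions are the following:

- Section 3 adapts the game-tree separation to symmetric subdivisions of trees.
- Section 4 develops tools for eliminating universal quantifiers without an order. The main tool handles arbitrarily many components that share arbitrarily many neighbours, provided that these neighbours are ordered up to classes of bounded size.
- Section 5 shows that on every class without symmetric trees of some height $h$ and branching $\Delta$ as subgraphs, all axiom queries can be expressed with $O(h)$ Datalog strata. This gives the characterization for subgraph-closed classes (Corollary 1).
- Section 6 shows that the criterion differs from the conditions studied for first-order logic.

## 2 Background

All structures are finite and relational. We treat a constant as a unary predicate that holds for one object. Equality is available, and variables range over the universe $U$.

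### Axiom Programs

An *axiom* has the form $P(\vec x)\leftarrow\varphi(\vec x)$ with a first-order body $\varphi$. A *program* is a sequence of finite sets of axioms, called *strata*. A predicate derived in a stratum occurs only positively in that stratum and not at all in earlier ones. Each stratum is evaluated to its least simultaneous fixed point, whose successive approximations are its *stages*. A *query* is given by a program and one of its predicates. We write $\mathrm{AP}$ for these queries and $\mathrm{AP}_0$ for those with a single stratum.

**Theorem 1** (Grundke and Röger 2026, building on Immerman 1986). $\mathrm{AP}=\mathrm{AP}_0=\mathrm{LFP}$.

In *stratified Datalog* ($\mathrm{SD}$), bodies are built from literals with $\land$, $\lor$ and $\exists$. We write $\mathrm{SD}_s$ for the fragment with at most $s$ strata.

### Graphs of States

The *Gaifman graph* $G$ of a structure $\mathcal S$ has vertex set $U$. Two distinct objects are adjacent if they occur together in a true basic atom. We write $N(x)$ for the set of neighbours of $x$. Two formalisms are *equal over* a graph class $\mathcal C$ if, for every vocabulary, they express the same queries on the structures whose graph is in $\mathcal C$.

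Let $T_{h,\Delta}$ be the rooted tree in which every inner vertex has $\Delta$ children and every leaf has distance $h$ from the root. We write $|T_{h,\Delta}|$ for its number of vertices. The *level* of an edge is the height of its lower end, so edges to leaves have level $0$.

**Definition 1.** A *symmetric $(h,\Delta)$-tree* arises from $T_{h,\Delta}$ by choosing positive integers $\ell_0,\dots,\ell_{h-1}$ and replacing every edge of level $i$ by a path of length $\ell_i$.

### Pebble Games

We assume familiarity with the $k$-pebble game between Spoiler and Duplicator, and write $\equiv^k$ if Duplicator wins. A relation of arity at most $k$ on $\mathcal S$ is *$k$-invariant* if it does not distinguish tuples with $(\mathcal S,\vec a)\equiv^k(\mathcal S,\vec b)$.

On a fixed structure, a $k$-invariant relation is defined by a formula with $k$ variables. The usual unfolding of stages with boundedly many variables thus gives the following.

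**Theorem 2** (Kolaitis and Vardi 1992). *For every program, possibly with additional input predicates, and every $k$, there is a $k'$ such that all stages are $k'$-invariant whenever the inputs are $k$-invariant.*

We also use the ordered invariants of the pebble game.

**Theorem 3** (Abiteboul and Vianu 1995; Dawar, Lindell, and Weinstein 1995; see Otto 1997). *Fix a vocabulary and a $k\ge2$ that is at least its maximal arity. Every structure $\mathcal A$ has an ordered structure $I_k(\mathcal A)$ on the $\equiv^k$-classes of its $k$-tuples, with uniformly LFP-definable order and relations, such that $\mathcal A\equiv^k\mathcal A'$ iff $I_k(\mathcal A)\cong I_k(\mathcal A')$.*

## 3 Separation on Symmetric Trees

We start with the easier direction. It follows the game-tree argument of Kolaitis (1991), phrased with pebble games of bounded alternation (cf. Grädel and McColm 1996).

**Theorem 4.** *Let $s\geq1$, and let $\mathcal C$ be a subgraph-closed class that contains a symmetric $(s,\Delta)$-tree for every $\Delta$. Then $\mathit{win}$ is not expressible in $\mathrm{SD}_s$ over $\mathcal C$, and $\mathrm{SD}\ne\mathrm{SD}_s$ over $\mathcal C$.*

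*Proof.* Fix a unary $\mathrm{SD}_s$ query. By unfolding its stages, we find a $k\ge2$ such that on any two given structures the query is defined by a common $k$-variable formula with at most $s$ alternating layers of quantifiers, the outermost existential.

For rooted structures, write $X\Rrightarrow_j Y$ if Duplicator wins the following variant of the $k$-pebble game. The roots are matched, and Spoiler starts in $X$ and changes the structure at most $j-1$ times, possibly before his first move. If $X\Rrightarrow_sY$ and the query holds at the root of $X$, then it holds at the root of $Y$.

Take a symmetric $(s,k+1)$-tree in $\mathcal C$ with lengths $\ell_0,\dots,\ell_{s-1}$. Let $X_0$ and $Y_0$ be single vertices, exactly one of them in $A$. The structure $X_{j+1}$ has a new root and $k$ branches, each a directed $E$-path of length $\ell_j$ to the root of a copy of $Y_j$. The structure $Y_{j+1}$ has one extra branch, which leads to a copy of $X_j$. In both, the root is in $A$ iff the root of $Y_j$ is winning.

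Then $X_{j+1}$ has the game value of $Y_j$, and $Y_{j+1}$ has that of $X_j$. Choose the labels of $X_0$ and $Y_0$ so that $X_s$ is winning and $Y_s$ is not. Both have their graphs in $\mathcal C$.

We show $X_{j+1}\Rrightarrow_{j+1}Y_{j+1}$ by induction. While Spoiler plays in $X_{j+1}$, Duplicator answers by the inclusion map. This settles $j=0$. When he first changes sides, the extra branch carries no pebble and at most $j-1$ changes remain. From then on she maintains a bijection between the pebbled branches. She matches $Y_j$-branches isomorphically. When Spoiler enters the unpebbled extra branch, she matches it with a free $Y_j$-branch, copies his moves on the path, and follows her strategy for $X_j\Rrightarrow_jY_j$ below it. A free branch always exists because at most $k-1$ other pebbles are placed. Hence the query differs from $\mathit{win}$.

For the second claim, note that stratified Datalog can contract the paths through vertices of outdegree one. The value of the root is then given by a first-order formula that depends only on $s$. So one $\mathrm{SD}$ query holds in all the structures $X_s$ and in none of the $Y_s$. ∎

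## 4 Eliminating Universal Quantifiers

We fix a vocabulary. The constructions of this section apply to all its structures.

### Sweepable Families

An *$s$-stratum* is a set of axioms whose bodies are built with $\land,\lor,\exists$ from literals over $\mathrm{SD}_s$ queries and from positive atoms of its own derived predicates and input predicates. Without inputs, it defines $\mathrm{SD}_{s+1}$ queries. A *family* is a query $R(\vec x,y)$, read as the map $F(\vec x)=\{y\mid R(\vec x,y)\}$.

**Definition 2.** A family $F$ in $\mathrm{SD}_s$ is *$s$-sweepable* if for every $k$ and every input predicate $P(\vec x,\vec z,y)$ of arity at most $k$, some $s$-stratum computes
$$\forall y\in F(\vec x)\;P(\vec x,\vec z,y)$$
for all $k$-invariant interpretations of $P$.

Quantifiers over sweepable families can be used inside a recursion.

**Lemma 1.** *Let $\Pi$ be like an $s$-stratum, except that it may also quantify universally over $s$-sweepable families. For every $k$, some $s$-stratum computes the same relations as $\Pi$ on all $k$-invariant inputs.*

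*Proof.* By naming subformulas, we may assume that each universal quantifier forms an axiom of its own and is applied to an atom. By Theorem 2, all stages of $\Pi$ are $k'$-invariant for some $k'$. Replace each universal quantifier by the operator computed by its $s$-stratum for $k'$. The resulting operator is monotone and agrees with that of $\Pi$ on every stage of $\Pi$, so it has the same least fixed point. Positively nested least fixed points can be evaluated simultaneously (Bekič's principle), which gives a single $s$-stratum. ∎

From now on we omit $s$ and say *definable* for "in $\mathrm{SD}_s$". Every construction below raises $s$ by at most an absolute constant. The reason is that a first-order definition with $a$ nested blocks of quantifiers costs at most $a+1$ strata, however long the blocks are, and $a$ is absolutely bounded in all our definitions.

We often suppress parameters. All preorders are linear and may depend on parameters.

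**Lemma 2.** *Let $F$ be a definable family.*

1. *Let $F_1,\dots,F_r$ be sweepable. If for every $\vec x$ there is a $\vec z$ with $F(\vec x)\subseteq\bigcup_jF_j(\vec x,\vec z)$, then $F$ is sweepable. In particular, this holds if $|F(\vec x)|$ is bounded.*
2. *If $F$ and $F'$ are sweepable, so is $\bigcup_{y\in F(\vec x)}F'(\vec x,y)$.*
3. *For a definable preorder on a definable set of tuples, a Datalog stratum with input $Q$ can test that every class contains a tuple in $Q$.*
4. *If $F$ has a definable preorder whose classes form a sweepable family, then $F$ is sweepable.*

*Proof.* We use Lemma 1 throughout. For (1), guess $\vec z$, check the inclusion, which is definable, and check $\forall y\in F_j\,(y\notin F\lor P(y))$ for each $j$. For (2), nest the two quantifiers.

For (3), the first class, the last class and the successor relation between classes are definable. Use
$$
I(\vec y)\leftarrow Q(\vec y)\land\big(\mathit{first}(\vec y)\lor\exists\vec y'(\mathit{succ}(\vec y',\vec y)\land I(\vec y'))\big),
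$$
and accept if the set is empty or $I$ holds somewhere in the last class. For (4), apply (3) with $Q(y)$ stating that $P$ holds on the whole class of $y$. ∎

On a sweepable set, all of LFP is available. We need one consequence of this.

**Lemma 3.** *Let $\mathcal A(\vec x)$ be structures with a sweepable universe and definable relations. For every sufficiently large $k$, there is a definable preorder on the tuples $\vec x$ in which $\vec x$ and $\vec x'$ are equivalent iff $\mathcal A(\vec x)\equiv^k\mathcal A(\vec x')$. Its number of strata does not depend on $k$.*

*Proof.* Compare the invariants of Theorem 3, first by size and then lexicographically. The order-preserving matching between the two invariants is LFP-definable, so the comparison is an LFP query on the union of the two universes. By Theorem 1, a single stratum expresses it. Restrict the quantifiers of this stratum to that union and apply Lemma 1. ∎

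### Single Components

**Definition 3.** A definable set $B\subseteq U$ is a *barrier* if the family that maps $x\notin B$ to $N(x)$, and $x\in B$ to $\emptyset$, is sweepable. The *pieces* of $B$ are the components of $G-B$ and the singletons of $B$. We write $[x]$ for the piece of $x$. For $x\in B$ let $\mathrm{cl}(x)=\{x\}$. For $x\notin B$, let $\mathrm{cl}(x)$ consist of $[x]$ and all its neighbours.

**Lemma 4.** *Let $B$ be a barrier. For definable families of connected sets $I,I'\subseteq U\setminus B$, the comparison $d_I(a,b)\le d_{I'}(a',b')$ of distances inside these sets is definable. The families $[x]$ and $\mathrm{cl}(x)$ are sweepable.*

*Proof.* For $a,b\in I$ and $a',b'\in I'$, use the stage comparison axiom
$$
L(a,b,a',b')\leftarrow a=b\lor\big(a'\ne b'\land\exists y\in N(b)\cap I\ \ \forall y'\in N(b')\cap I'\ \ L(a,y,a',y')\big).
$$
Soundness follows by induction on the stages, taking $y'$ on a shortest path to $a'$. Completeness follows by induction on $d_I(a,b)$, taking $y$ on a shortest path to $a$. By Lemma 1, $L$ is definable.

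Components are definable by plain reachability. For $x\notin B$ and $y\in[x]$, use
$$
Q(x,y)\leftarrow P(y)\land\forall z\in N(y)\,\big(z\in B\lor d_{[x]}(x,z)\le d_{[x]}(x,y)\lor Q(x,z)\big).
$$
The recursion only moves away from $x$, and it reaches every vertex of $[x]$. So $Q(x,x)$ holds iff $P$ holds on $[x]$. The claim for $\mathrm{cl}$ follows from Lemma 2. ∎

### An Identity for Finite Groups

Next we want to sweep many components at once. Their common neighbours will be ordered only up to classes of bounded size. We cannot break these ties with parameters, because there may be unboundedly many classes. We also cannot compute with the symmetries directly, because LFP cannot decide isomorphism even for bounded colour classes (Cai, Fürer, and Immerman 1992). Instead we use an identity that holds for the permutations of every single class.

**Lemma 5.** *For every finite group $\Gamma$ there are an $n$ and a word $W$, which is a product of factors $g_i^{-1}g_j^{\pm1}g_i$ with $1\le i<j\le n$, such that $g_nW=1$ for all $g_1,\dots,g_n\in\Gamma$.*

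*Proof.* Call a group *$n$-tame* if
$$g_n\in\langle g_i^{-1}g_jg_i\mid i<j\le n\rangle$$
for all its elements $g_1,\dots,g_n$. This property passes to subgroups and to larger $n$. By considering actions on cosets, it is equivalent to the following statement about every action and every point $x$:

$$\text{if } g_j \text{ fixes } g_ix \text{ for all } i<j\le n, \text{ then } g_n \text{ fixes } x. \tag{2}$$

It suffices to find one $n$ for which all finite powers $\Gamma^I$ are $n$-tame. Taking $I=\Gamma^n$ and the coordinate projections as $g_1,\dots,g_n$ then gives a single word that works for all assignments. We make three observations.

(a) Abelian groups are $2$-tame.

(b) A finite group $H$ is $(|H|+1)$-tame. Indeed, $g_i=g_j$ for some $i<j$. Then $g_j$ fixes $g_jx$, so $g_jx=x$. Either $j=n$, or $g_n$ fixes $g_jx=x$.

(c) If a normal subgroup $H_0$ of $H$ is $a$-tame and $H/H_0$ is $b$-tame, then $H$ is $ab$-tame. To see this, assume the premise of (2) and split $g_1,\dots,g_{ab}$ into $a$ consecutive blocks of length $b$. By tameness of the quotient, there is a product $\kappa_t$ of factors $g_i^{-1}g_j^{\pm1}g_i$, with $i<j$ in block $t$, such that $u_t=g_{tb}\kappa_t\in H_0$. As $\kappa_t$ fixes $x$, we have $u_tx=g_{tb}x$. As $u_t$ is generated by block $t$, it fixes $u_rx$ for all $r<t$. Tameness of $H_0$ now gives $x=u_ax=g_{ab}x$.

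We proceed by induction on $|\Gamma|$. By (a) and (c), only the case of a nonabelian simple group $\Gamma$ remains. It has finitely many proper subgroups. So by induction, (b) and (c), there is a $b$ such that $\Gamma$ itself and all finite direct products of its proper subgroups are $b$-tame.

Let $L\le\Gamma^I$, and let $I_0$ be the set of coordinates on which $L$ projects to a proper subgroup of $\Gamma$. On the other coordinates, $L$ projects to a subdirect product of copies of $\Gamma$. By Scott's lemma (Scott 1980), this is a direct product of subgroups $L_t\le\Gamma^{I_t}$ with $L_t\cong\Gamma$, where $I_1,\dots,I_r$ partition $I\setminus I_0$. The projection $L_0$ to $I_0$ has no composition factor $\Gamma$. So the two projections have no common nontrivial quotient, and Goursat's lemma gives $L=L_0\times\dots\times L_r$. Every $L_t$ is $b$-tame.

Now let $g_1,\dots,g_{b+1}\in\Gamma^I$, and let $L$ be generated by the $g_i^{-1}g_jg_i$ with $i<j$. Fix $t$, project to $\Gamma^{I_t}$, and act on the cosets of $L_t$ with $x=L_t$. The elements $g_2,\dots,g_{b+1}$ lie in the stabilizer of $g_1x$. This stabilizer is conjugate to $L_t$ and hence $b$-tame, so $g_{b+1}$ fixes $x$ by (2). Since this holds for every $t$, we get $g_{b+1}\in L$. ∎

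### Many Components

**Theorem 5.** *Let $B$ be a barrier and $c\ge1$ a constant. Let $X(\vec v)$ be a definable union of components of $G-B$, and let $\Sigma(\vec v)\subseteq B$ be a definable set that contains all their neighbours in $B$. If $\Sigma$ has a definable preorder with classes of size at most $c$, then $X$ is sweepable.*

*Proof.* Let $P(\vec v,\vec z,y)$ be $k$-invariant. The components that contain an entry of $\vec v\vec z$ are handled by Lemma 4. Let $X'$ be the rest of $X$.

Take $n$ and $W$ from Lemma 5 for the symmetric group on $c$ points. Let $\lambda$ be the number of letters $g_j^{\pm1}$ in $g_nW$, written without cancellation. Choose $k'\ge k\lambda$ large enough for Lemma 3.

For $y_1,\dots,y_j\in X'$, let $\mathcal A(y_1,\dots,y_j)$ be the substructure induced by $\Sigma\cup[y_1]\cup\dots\cup[y_j]$. We expand it by the preorder on $\Sigma$ and, for each $l\le j$, by unary predicates for $\{y_l\}$ and $[y_l]$. Its universe is sweepable by Lemmas 2 and 4. So Lemma 3 lets us preorder the elements $x\in X'$ by the $\equiv^{k'}$-class of $\mathcal A(x_1,\dots,x_j,x)$. Using Lemma 2(3) for these preorders, define
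$$
\begin{aligned}
Q_n(x_1,\dots,x_n)&\leftarrow P(x_n),\\
Q_j(x_1,\dots,x_j)&\leftarrow\text{every class contains an $x$ with } Q_{j+1}(x_1,\dots,x_j,x)\qquad(0\le j<n).
\end{aligned}
$$
If $P$ holds on $X'$, then $Q_0$ holds. Conversely, assume $Q_0$ and let $x\in X'$. By always following the class of $x$, we find $x_1,\dots,x_n$ with $P(x_n)$ and
$$
\mathcal A(x_1,\dots,x_{j-1},x)\equiv^{k'}\mathcal A(x_1,\dots,x_{j-1},x_j)\qquad(1\le j\le n). \tag{3}
$$
It remains to show that $(\mathcal S,\vec v\vec zx)\equiv^k(\mathcal S,\vec v\vec zx_n)$, which gives $P(x)$.

Let $\mathcal G_j$ be the game for (3), with Duplicator following a winning strategy. She matches $[x]$ on the left with $[x_j]$ on the right, and $x$ with $x_j$. For $i<j$ she matches $[x_i]$ with itself, and $x_i$ with itself. She also matches each class of $\Sigma$ with itself, since otherwise Spoiler wins by walking down the preorder with two pebbles.

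We combine these games into a $k$-pebble strategy between $[x]\cup\Sigma$ and $[x_n]\cup\Sigma$. An object chosen in $[x]\cup\Sigma$ is passed through the letters of $g_nW$, starting with the rightmost. At a letter $g_j$, we place the current object on the left of $\mathcal G_j$ and continue with Duplicator's answer. At a letter $g_j^{-1}$, we place it on the right. A factor $g_i^{-1}g_j^{\pm1}g_i$ moves objects along
$$[x]\to[x_i]\to[x_i]\to[x],$$
and the final letter $g_n$ moves them to $[x_n]$. So all moves are legal, and $x$ is answered by $x_n$. Objects chosen in $[x_n]\cup\Sigma$ are passed through in the reverse direction. Each of the $k$ pebbles uses its own auxiliary pebble for each of the $\lambda$ letters.

Every position of the combined game is a composition of partial isomorphisms and hence a partial isomorphism. Moreover, every $y\in\Sigma$ is answered by itself. Indeed, all intermediate objects lie in the class of $y$. On this class, the current position of each $\mathcal G_j$ extends to a permutation $\pi_j$. The answer to $y$ is its image under $g_nW$, or under the inverse word, evaluated at $\pi_1,\dots,\pi_n$. By Lemma 5, this image is $y$.

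Finally, we extend the strategy to $\mathcal S$. If $[x]=[x_n]$, Duplicator copies all moves outside this component. Otherwise she swaps the two components, using a second copy of the strategy with the sides exchanged, and copies all other moves. Pebbles on $\Sigma$ are entered into both copies. A true atom that mentions an object of one of these components lies within that component and $\Sigma$. So she maintains a partial isomorphism, and she answers $\vec v\vec zx$ by $\vec v\vec zx_n$. ∎

## 5 Equivalence without Symmetric Trees

Fix $h,\Delta\ge1$. We construct barriers $U=B_0\supseteq B_1\supseteq\dots\supseteq B_h$ such that every vertex of $B_i$ is the root of a symmetric tree of height $i$. Gajarský et al. (2024) also classify vertices by the trees rooted at them. Our paths have unbounded length, so we cannot name their vertices by variables. We represent the paths by definable connected sets instead.

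Set $D_h=\Delta$ and, for $i=h-1,\dots,0$,
$$
m_i=2^{i+1}\,|T_{i+1,D_{i+1}}|^2+1,\qquad D_i=m_i+2,\qquad p_i=2^i\,|T_{i,D_i}|.
$$

### Models of Symmetric Trees

Suppose that $B_0,\dots,B_i$ are given. We call the pieces of $B_l$ *$l$-pieces*. For $l\le i$, every $l$-piece lies inside one $i$-piece.

**Definition 4.**

- A *region* of level $i$ is a component of $G-(B_i\cup Z)$, where $Z$ is a union of at most $p_i$ single vertices and regions of lower level.
- A *segment* of level $i$ is a triple $(a,I,b)$ with distinct *joints* $a,b$ and an *interior* $I$. Either $I$ is empty and $ab$ is an edge, or $I$ is a region of level $i$ that avoids $a,b$ and is adjacent to both. The *length* is $1$ in the first case and the length of a shortest path from $a$ to $b$ through $I$ in the second.
- A *limb* of level $i$ from $a_0$ to $a_t$ is a sequence of segments $(a_0,I_1,a_1),\dots,(a_{t-1},I_t,a_t)$ of level $i$, where $1\le t\le2^i$ and the sets $\{a_0\},I_1,\{a_1\},\dots,I_t,\{a_t\}$ are pairwise disjoint. Its *body* is the union of these sets except $\{a_0\}$. Its *profile* is the sequence of segment lengths.

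The body of a limb of level $l$ meets at most $2^{l+1}$ pieces of any fixed level $l'\ge l$.

**Definition 5.** An *$i$-model* of width $D$ at a vertex $w$ assigns to every edge of $T_{i,D}$ a limb of the same level, such that:

- **(M1)** The limbs of the root edges start at $w$, and every other limb starts where its parent limb ends.
- **(M2)** The bodies are pairwise disjoint and avoid $w$.
- **(M3)** Limbs of the same level have the same profile.
- **(M4)** The bodies of two sibling limbs of level $l$ meet no common $l$-piece.

Its *signature* lists the profile of each level. A *branch* is the union of the bodies for one root edge and all edges below it. A $0$-model is a single vertex.

We let $B_{i+1}$ be the set of all $v\in B_i$ at which there is an $(i+1)$-model of width $D_{i+1}$.

Choosing a shortest path through every interior turns an $i$-model of width $D$ into a symmetric $(i,D)$-tree in $G$. If we delete one branch, the remainder contains a model of width $D-1$ with the same signature.

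Regions, limbs and models are coded by tuples of bounded length, with finite case distinctions coded by equalities between extra entries. Membership in a region is definable by reachability. If $B_i$ is a barrier, then Lemma 4 lets us compare the lengths of segments of level at most $i$. So conditions (M1)–(M4), the set $B_{i+1}$ and a lexicographic order on signatures are definable.

To build a higher model, we must make lower ones disjoint. A *graft* at $v$ consists of a limb of level $i$ from $v$ to some $w$, called its *stalk*, and an $i$-model of width $m_i$ at $w$ whose bodies avoid $v$ and the body of the stalk. Its signature consists of the profile of the stalk and the signature of the model.

**Lemma 6.** *Suppose that $v\in B_i$ has $m_i$ grafts with the same signature, and that no $i$-piece meets the bodies of two of their stalks. Then $v\in B_{i+1}$.*

*Proof.* The grafts assign limbs to the edges of $T_{i+1,m_i}$. This assignment satisfies (M1), (M3) and (M4). All bodies avoid $v$, and the bodies along any path from the root are disjoint.

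Map $T_{i+1,D_{i+1}}$ into this tree from the top, letting every edge choose one of its $m_i$ possible images independently and uniformly. Consider two edges $e,e'$ that do not lie on a common path from the root. Let $e'$ have level $l$ and let $e$ have level at most $l$. Condition on all choices except that of $e'$. This determines the body for $e$, which meets at most $2^{i+1}$ $l$-pieces. By (M4), each of these pieces meets at most one candidate for $e'$. So the two bodies meet a common $l$-piece with probability at most $2^{i+1}/m_i$.

By the choice of $m_i$ and the union bound, some map avoids this for all such pairs. It gives an $(i+1)$-model at $v$. ∎

### Sweeping the Neighbours

**Lemma 7.** *For $i<h$, if $B_i$ is a barrier, then so is $B_{i+1}$.*

*Proof.* We must sweep $N(v)$ for $v\in B_i\setminus B_{i+1}$. All families below have $v$ as a parameter and are empty for other $v$. We write $m=m_i$. Pieces and $\mathrm{cl}$ refer to $B_i$, and *component* means a component of $G-B_i$ that is adjacent to $v$.

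An $i$-model is *admissible* if it has width $m+1$ and avoids $v$. Every $w\in B_i\setminus\{v\}$ has one, since we can delete a branch from a model of width $D_i$. The *attachments* of a component are its neighbours in $B_i\setminus\{v\}$. A component is *tied* to an attachment $w$ if it meets every admissible model at $w$. One model meets at most $p_i$ pieces, so at most $p_i$ components are tied to the same $w$.

We cover $N(v)$ by sweepable families in three steps. Lemma 2(1) then completes the proof.

**Step 1: neighbours in $B_i$.** Colour such a neighbour $w$ by the least signature of a graft with stalk $(v,\emptyset,w)$. By Lemma 6, each colour occurs fewer than $m$ times. So Lemma 2(4) applies.

**Step 2: components that are tied to no attachment.** For such a component $K$ and each of its attachments $w$, there is a graft with stalk $(v,K,w)$. Colour the pair $(K,w)$ by the least signature of such a graft. By Lemma 6, the pairs of one colour contain no matching of size $m$.

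Call $K$ *heavy* for a colour if it occurs in at least $m$ pairs of this colour. Fewer than $m$ components are heavy for one colour, since otherwise we could choose a matching of size $m$ greedily. Preorder the heavy components by the least colour for which they are heavy. Their union is sweepable by Lemmas 2 and 4.

Call the other components of this step *light*. Consider a maximal matching among the pairs of one colour with light $K$. Every attachment in such a pair forms a pair of this colour with a matched component, so there are fewer than $m^2$ of these attachments. Let $\Sigma$ consist of $v$ and all attachments of light components. Put $v$ first, and preorder the others by the least colour of a pair that they form with a light component. By Theorem 5 with $c=m^2$, the union of the light components is sweepable.

**Step 3: tied components.** Here a path from $v$ to $w$ may cross all branches of a model at $w$, so we have to reroute it.

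A *configuration* $\gamma$ consists of a vertex $u$ of a component, an attachment $w$ to which $[u]$ is tied, an admissible model $M$ at $w$, and one chosen vertex in each nonempty interior of $M$. We list $u$, the joints of $M$ and the chosen vertices in an order that is fixed for each signature. We write $\gamma_t$ for the vertex at position $t$.

Let $J$ be a set of positions, and call the other positions *free*. The *free part* of $\gamma$ is $\bigcup_{t\notin J}[\gamma_t]$. It does not contain $v$. We call $\gamma$ *$J$-open* if $\gamma_t\notin\mathrm{cl}(\gamma_r)$ for all $t\notin J$ and $r\in J$.

Suppose that $\gamma$ is $J$-open and that the positions of $u$ and $w$ are free. Walk down $M$ from $w$, stopping at every joint whose position is in $J$. Call the traversed segments *upper*, and let $H$ consist of their interiors and their free joints. Every upper segment starts at a free joint. If its interior is nonempty, this joint lies in the closure $\mathrm{cl}$ of the chosen vertex, so that vertex is free as well. Hence $H$ lies in the free part.

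A *$J$-stalk* is a limb of level $i$ from $v$ to $w$ whose body lies in the free part and meets $H\setminus\{w\}$ in at most one branch of $M$.

*Claim 1. Under these assumptions, a $J$-stalk exists.*

Follow a path from $v$ through $[u]$ to $w$ until it first meets $H$. If this happens in a branch of $M$, continue upwards through the segments of that branch to $w$. Let $Z$ be the part of $H$ outside that branch, or let $Z=H$ if the first vertex met is $w$. Then $Z$ is a union of at most $p_i$ vertices and regions of lower level.

The inner vertices of the resulting path lie in the free part and avoid $Z$. Those in $B_i$ are joints on one path from the root of $M$, so there are at most $\sum_{l<i}2^l=2^i-1$ of them. Cut the path at these vertices. Each of the at most $2^i$ parts is an edge or runs through a component of $G-(B_i\cup Z)$. Such a component is a region of level $i$ and lies in the free part. If a region occurs twice, take a shortcut through it. This gives a $J$-stalk and proves the claim.

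The *colour* of $\gamma$ consists of the signature of $M$ and, for every $J$, the least profile of a $J$-stalk. We use a dummy value for those $J$ where the assumptions fail. The lexicographic order of colours is definable.

In the spirit of Erdős and Rado (1960), a *$J$-sunflower* is a set of $J$-open configurations of one colour that agree on $J$ and have pairwise disjoint free parts.

*Claim 2. If the position of $u$ is free, a $J$-sunflower has at most $\max(m,p_i)$ members.*

If the position of $w$ is in $J$, the members give distinct components tied to the same vertex, so there are at most $p_i$ of them.

Otherwise, suppose there are $m+1$ members, with models $M_0,\dots,M_m$ and sets $H_0,\dots,H_m$. For $1\le j\le m$, let $M_j'$ take its upper segments from $M_j$ and all other segments from $M_0$. We check that $M'_j$ is an admissible model.

The two parts fit together because the members agree on $J$. The signatures of $M_j$ and $M_0$ are equal, so (M1) and (M3) hold. The vertices of $M_j'$ are those of $H_j$ and those of $M_0\setminus H_0$. The former lie in the free part of member $j$. The latter lie outside it, by $J$-openness and the disjointness of the free parts. So no piece of level at most $i$ meets both sets. A violation of (M2) or (M4) in $M_j'$ would therefore already be one in $M_j$ or in $M_0$.

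The model $M_j'$ meets the free part of member $j$ only in $H_j$. A $J$-stalk of least profile for member $j$ thus meets at most one branch of $M_j'$. Deleting that branch yields a graft. The $m$ grafts obtained in this way have the same signature, and the bodies of their stalks lie in disjoint unions of pieces. Lemma 6 gives $v\in B_{i+1}$, a contradiction. This proves the claim.

We can now sweep the tied components. Let $C_J(\gamma)$ be the set of configurations that have the colour of $\gamma$ and agree with it on $J$. A tuple $\vec z$ *hits* $C_J(\gamma)$ if every $\gamma'\in C_J(\gamma)$ has $\gamma'_t\in\mathrm{cl}(z)$ for some $t\notin J$ and some entry $z$ of $\vec z$.

If the position of $u$ is free, there is a hitting tuple of bounded length. It lists the vertices of $\gamma$ and of a maximal $J$-sunflower in $C_J(\gamma)$, whose size is bounded by Claim 2. The vertices of $\gamma$ hit the configurations that are not $J$-open. By maximality, the vertices of the sunflower hit the others.

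If $J$ contains the position of $u$, we use the axiom $Q_J(\gamma)\leftarrow P(u)$. Otherwise we use
$$
Q_J(\gamma)\leftarrow\exists\vec z\,\Big(\vec z\text{ hits }C_J(\gamma)\land\bigwedge_{t\notin J}\ \bigwedge_{z\in\vec z}\forall a\in\mathrm{cl}(z)\ \psi_{J,t}(\gamma,a)\Big),
$$
where $\psi_{J,t}(\gamma,a)$ is
$$
\big(\text{no }\gamma'\in C_J(\gamma)\text{ has }\gamma'_t=a\big)\ \lor\ \exists\gamma'\in C_J(\gamma)\,\big(\gamma'_t=a\land Q_{J\cup\{t\}}(\gamma')\big).
$$
The conditions written in words are definable and do not mention $P$. The universal quantifiers are permitted by Lemmas 1 and 4.

By downward induction on $J$, the atom $Q_J(\gamma)$ holds iff $P$ holds at the vertex $u$ of every configuration in $C_J(\gamma)$. Hence $P$ holds on all tied components iff every colour that occurs has a configuration $\gamma$ with $Q_\emptyset(\gamma)$. We test this by Lemma 2(3). ∎

### The Characterization

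**Theorem 6.** *There is an absolute constant $\alpha$ with the following property. Let $h,\Delta\ge1$, and suppose that no graph in $\mathcal C$ has a symmetric $(h,\Delta)$-tree as a subgraph. Then $\mathrm{AP}=\mathrm{SD}_{\alpha h}$ over $\mathcal C$.*

*Proof.* The set $B_0=U$ is a barrier, so $B_h$ is a barrier by Lemma 7. Let $X$ be the union of the components of $G-B_h$ that have no neighbour in $B_h$. It is sweepable by Theorem 5 with $\Sigma=\emptyset$. Each of these $h+1$ rounds adds an absolutely bounded number of strata.

Given an axiom query, express it by one stratum (Theorem 1) in negation normal form. Restrict its universal quantifiers to $X$ and apply Lemma 1. If $G\in\mathcal C$, then $B_h=\emptyset$, because an $h$-model of width $\Delta$ would give a symmetric $(h,\Delta)$-tree. So $X=U$, and the restriction changes nothing. ∎

Together with the separation from Section 3, we obtain the main result.

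**Corollary 1.** *For every subgraph-closed class $\mathcal C$, the following are equivalent:*

1. *For some $h,\Delta\ge1$, the class $\mathcal C$ contains no symmetric $(h,\Delta)$-tree.*
2. *$\mathrm{AP}=\mathrm{SD}_s$ over $\mathcal C$ for some $s$.*
3. *$\mathrm{AP}=\mathrm{SD}$ over $\mathcal C$.*
4. *The query $\mathit{win}$ from axiom (1) is expressible in $\mathrm{SD}$ over $\mathcal C$.*
5. *$\mathrm{SD}=\mathrm{SD}_s$ over $\mathcal C$ for some $s$.*

*If $h$ is the least height as in statement 1, then the least $s\ge1$ as in statement 2 satisfies $h\le s\le\alpha h$.*

*Proof.* Statement 1 implies statement 2 by Theorem 6, and statement 2 implies statements 3, 4 and 5. If statement 1 fails, Theorem 4 applies for every $s$ and refutes statements 3, 4 and 5. The bound $s\ge h$ is trivial for $h=1$ and otherwise follows from Theorem 4 for height $h-1$. ∎

By Theorem 1, the same characterization holds with LFP in place of $\mathrm{AP}$.

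## 6 Relationship to Tree Rank

Gajarský et al. (2024) consider two conditions on graph classes. The stronger one excludes all subdivisions of some tree, as is the case for bounded degree or bounded pathwidth. The weaker one is bounded tree rank: there is a height such that, for every $r$, some tree of this height does not occur as a subdivision with paths of length at most $r$. The condition of Corollary 1 lies strictly between the two.

It clearly follows from the stronger condition. To see that the converse fails, subdivide the edges of every complete graph so that their lengths are distinct powers of two, and close the result under subgraphs. This class contains a subdivision of every graph. However, edge-disjoint paths between vertices of degree at least three have different lengths. So the class contains no symmetric $(2,3)$-tree, and a constant number of strata expresses all axiom queries over it.

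Our condition implies bounded tree rank. Indeed, by the pigeonhole principle, a subdivision of a sufficiently wide tree with paths of bounded length contains a symmetric $(h,\Delta)$-tree. For the failure of the converse, replace every edge of every $n$-vertex graph by a path of length $n+1$, and close the result under subgraphs. This class has bounded tree rank, so first-order quantifier alternation collapses on it (Gajarský et al. 2024, Example 1.3 and Theorem 1.9). It contains symmetric $(h,\Delta)$-trees for all $h$ and $\Delta$, so the hierarchy of strata is infinite and axiom (1) has no translation.

## 7 Conclusion and Future Work

On a subgraph-closed class of Gaifman graphs, PDDL axioms exceed stratified Datalog exactly if the class contains symmetric trees of every height and branching. In this setting, the game query is a complete test: if it can be translated, then every axiom program can. The translation depends only on the program and the two numbers $h$ and $\Delta$. It introduces no order on the objects and no additional objects or actions.

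These results concern expressive power. The arities in our translation grow very quickly with $h$ and $\Delta$, and we do not claim that it is practical for planners that ground their axioms. It remains open how small the arities can be and what the best constant $\alpha$ is. It also remains open to characterize the classes that are closed only under induced subgraphs, which include dense states.
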